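\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{times}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eoe}{\hfill$\blacklozenge$}

\begin{document}

\title{Learning from Networked Examples with Weakly Interacting Objects: Concentration and Entropy Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
Networked examples share objects. When the objects are independent, the fractional matching number $\nu^*$ of the network acts as a sample size. We study dependent objects with finite feature spaces. For any joint distribution of the features we define a coefficient $\kappa\in(0,1]$ through conditional variances, and we prove a Bernstein inequality for bounded networked variables with sample size $\kappa\nu^*$. Suppose that a product distribution is reweighted by interactions on groups of objects, and that the oscillations of the interactions at each object sum to at most $\beta<1$. Then $\kappa\ge1-\beta$. Our main theorem shows that these distributions also satisfy Shearer-type entropy inequalities whose constants depend only on $\beta$. It gives block factorization of entropy, $O_\beta(m\log m)$ mixing of the Glauber dynamics on $m$ objects, and Finner's inequality with $\nu^*$ replaced by a constant times a power of $\nu^*$. Groups and examples may have any size, and correlation decay can fail for every $\beta>0$. The threshold $1$ cannot be raised above $2e/3$.
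\end{abstract}

\section{Introduction}\label{sec:intro}

Training examples often overlap. Two ranked pairs may contain the same document, and two project teams may contain the same person. \citet{wgr17} describe such data by a hypergraph whose vertices are objects and whose hyperedges are examples. They show that a suitably weighted sample concentrates like $\nu^*$ independent examples, where $\nu^*$ is the fractional matching number. The number of objects in an example plays no role in this result. The objects must be independent, however. At the end of their paper they ask for a measure of the dependence between the features of objects, and of its effect on learning.

The standard measure of weak dependence, Dobrushin's coefficient, brings back the sizes that fractional matchings had removed. The bounded-difference inequalities derived from it lose a factor equal to the size of the examples. Moreover, an interaction among $r$ objects can contribute $r-1$ times to the coefficient.

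In this paper we develop a theory in which neither size appears. Feature spaces are finite throughout, and no constant depends on their cardinalities. Our contributions are the following.
\begin{itemize}
\item We define an \emph{independence coefficient} $\kappa$ for an arbitrary distribution of features. Although its definition involves only variances, it implies a Bernstein inequality for bounded networked variables with sample size $\kappa\nu^*$ (Theorem~\ref{thm:bernstein}).
\item We measure an interaction by its \emph{strength} $\beta$, the largest total oscillation of the terms that involve one object. An interaction lowers $\kappa$ by at most $\beta$ (Theorem~\ref{thm:kappa}).
\item Our main result (Theorem~\ref{thm:main}) concerns a product distribution perturbed by an interaction of strength $\beta<1$. We prove that entropy factorizes over arbitrary families of blocks, with a constant that depends only on $\beta$. Hence the Glauber dynamics on $m$ objects mixes in $O_\beta(m\log m)$ steps, for interactions of any form and order.
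\item We extend the guarantee for weighted least squares over bounded convex classes to dependent objects (Theorem~\ref{thm:erm}).
\end{itemize}
One loss remains. For variables with no bound on their range, our version of Finner's inequality has sample size of order $(\nu^*)^a$, with $a=a(\beta)>0$. We do not know whether $a=1$ is possible.

\subsection{Related work}\label{sec:related}

For independent objects, \citet{janson04} proved concentration in terms of fractional colorings. The sharper bounds of \citet{gavinsky15} and \citet{wgr17} rest on Shearer's entropy inequality and on the equivalent inequality of \citet{finner92}. \citet{wang18} refine the weights for pairwise examples, again with independent objects.

\citet{dagan19} study learning under the condition of \citet{dobrushin68}. \citet{chen26} obtain the optimal sample size $(1-\alpha)m$ for VC classes when the Dobrushin coefficient is $\alpha<1$. In both papers each example is a single object. Concentration for functions with bounded differences is also known under this condition \citep{kulske03}.

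For interactions $h_A$ on groups $A$, \citet{simon79} showed that Dobrushin's condition follows from
\begin{equation}\label{eq:simon}
\max_v\sum_{A\ni v}(|A|-1)\osc(h_A)<2 .
\end{equation}
Entropy factorization has been proved under Dobrushin-type conditions \citep{cmt15,marton19}, spatial mixing \citep{cp21}, contractive couplings \citep{cs24}, and spectral independence with bounded degrees and marginals \citep{blanca22}. For higher-order interactions, \citet{ajkpv24} assume a small discrete Hessian, and \citet{mp24} treat polynomials of degree four. \citet{barvinok24} obtains a zero-free region for Lipschitz interactions of order $r$, with a radius that shrinks like $1/\sqrt r$. Analyticity of the free energy in supremum norms requires weights exponential in $|A|$; see \citet{vef89}. Our assumption is \eqref{eq:simon} with the factor $|A|-1$ deleted and $2$ replaced by $1$. It implies neither Dobrushin's condition nor spatial mixing (Example~\ref{ex:tree}). Nor does it bound the Hessian, as a single parity on a large group shows.

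Several of our tools are borrowed. Lemma~\ref{lem:marks} is the coupling of \citet{es88}. Removing an interaction in small steps while controlling a covariance is the method of localization and trickle-down \citep{ekz22,ce22,akv24}, and the field dynamics of \citet{cfyz21} does this for single-object terms. We also use the duality of \citet{cce09} and the comparison of \citet{hs87}. What we add is a family of test functions for which the covariance estimate closes, namely all networked sums, and a passage from variance to entropy (Lemmas~\ref{lem:perturb} and~\ref{lem:improve}) that needs no bound on degrees or marginals.

\section{Model}\label{sec:model}

This section recalls networked examples and introduces the two quantities by which we measure dependence.

\subsection{Networked examples}

Let $V$ be a set of $m$ objects. Object $v$ has a feature $X_v$ in a finite set, and $X=(X_v)_{v\in V}$ has distribution $\rho$. We write $X_S=(X_v)_{v\in S}$. A hypergraph $G$ on $V$ has nonempty hyperedges $e_1,\ldots,e_n$, one for each example. Real random variables $\xi_1,\ldots,\xi_n$ are \emph{$G$-networked} if $\xi_i$ is a function of $X_{e_i}$.

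A \emph{fractional matching} is a vector $w\ge0$ with $\sum_{i:v\in e_i}w_i\le1$ for all $v$. Its size is $|w|=\sum_iw_i$, and the largest size is $\nu^*_G$. We use the following result of \citet{finner92}, also proved by \citet{wgr17}. If $\rho$ is a product distribution and $w$ is a fractional matching, then all $G$-networked variables satisfy
\begin{equation}\label{eq:finner}
\E\exp\Big(\sum_iw_i\xi_i\Big)\le\prod_i\big(\E e^{\xi_i}\big)^{w_i}.
\end{equation}

\subsection{Dependence assumption}

\begin{definition}[Interaction]
An \emph{interaction} is a finite sum $H=\sum_Ah_A$, where $A$ runs over a list of nonempty subsets of $V$, repetitions allowed, and $h_A$ is a real function of $x_A$. With $\osc(h)=\max h-\min h$, its \emph{strength} is
\[
\|H\|=\max_{v\in V}\sum_{A\ni v}\osc(h_A).
\]
We write $\rho^H$ for the distribution proportional to $e^{H(x)}\rho(x)$.
\end{definition}

Our principal model is $P^H$, where $P$ is any product distribution and $\|H\|<1$. The groups $A$ need not be related to the hyperedges $e_i$, and the learner need not know them.

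\paragraph{Communities}
\textit{Suppose that the objects are people, and that each person belongs to at most $\Delta$ communities, such as a school, a firm or a town. Each community multiplies the probability of the joint features of its members by an arbitrary factor in $[1,e^c]$. The strength is at most $c\Delta$, however large the communities are.}\eoe

\medskip
A \emph{pinning} of $\rho$ is a conditional distribution $\rho(\cdot\mid X_S=x_S)$, where the condition has positive probability and $S$ may be empty. A pinning of a pinning is a pinning. The pinnings of $\rho^H$ are exactly the distributions $\pi^H$ with $\pi$ a pinning of $\rho$.

\begin{definition}[Independence coefficient]
We let $\kappa(\rho)$ be the largest $\kappa\le1$ such that
\begin{equation}\label{eq:kappa}
\kappa\Var_\pi\Big(\sum_iw_i\xi_i\Big)\le\sum_iw_i\Var_\pi(\xi_i)
\end{equation}
for all pinnings $\pi$ of $\rho$, all hypergraphs $G$ on $V$, all fractional matchings $w$ of $G$ and all $G$-networked variables.
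\end{definition}

Since $|w|\le m$, the Cauchy--Schwarz inequality gives $\kappa(\rho)\ge1/m$. Product distributions have $\kappa=1$: apply \eqref{eq:finner} to $t\xi_i$, take logarithms, and compare the terms of order $t^2$.

\section{Effective sample size, intuition, and examples}\label{sec:examples}

We will show that $\kappa\nu^*$ can replace the sample size in Bernstein's inequality. In general the factor $\kappa$ cannot be improved.

\begin{example}[Copies]
Split $V$ into independent clusters of $s$ objects. If every cluster is merged into one vertex, then $w/s$ is a fractional matching, so $\kappa\ge1/s$. Now let the objects of a cluster be copies of one nonconstant feature, and let every example be a single object. Then $\kappa=1/s$, and $\kappa\nu^*=m/s$ is the number of independent observations.
\end{example}

The next example shows the two losses in the classical approach.

\begin{example}[Projective planes]
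Let the examples be the lines of a projective plane of order $\ell$. Then $m=\ell^2+\ell+1$ and $\nu^*=m/(\ell+1)>\ell$. One object can change the mean of $[0,1]$-valued networked variables by $1/\nu^*$. The squares of these changes sum to $m/(\nu^*)^2>1$, so a bounded-difference inequality does not improve as $\ell$ grows. Suppose also that each line carries an interaction of oscillation $\beta/(\ell+1)$, with $\beta<1$. The left side of \eqref{eq:simon} is $\beta\ell$. The strength is $\beta$, and our sample size exceeds $(1-\beta)\ell$.
\end{example}

One might hope to derive our results from a better estimate of the decay of correlations. The noisy majority gates of reliable computation \citep{es03} show that such decay need not hold.

\begin{example}[No correlation decay]\label{ex:tree}
Fix $\epsilon\in(0,1)$ and an odd $d\ge12/\epsilon^2$. On a complete $d$-ary tree, give the leaves independent fair signs. Every other vertex independently copies the majority of its children with probability $(1+\epsilon)/2$, and takes the opposite sign otherwise. This distribution is $P^H$ with $P$ uniform and one term $\log(1+\epsilon x_v\operatorname{maj}(x_{\mathrm{children}(v)}))$ for each inner vertex $v$. The strength is at most $2\log\frac{1+\epsilon}{1-\epsilon}$, which is arbitrarily small.

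Pin all leaves to $+1$. If the children of a vertex have means at least $\epsilon/2$, then their majority is $-1$ with probability at most $e^{-d\epsilon^2/8}<1/4$, by Hoeffding's inequality. The vertex then also has mean at least $\epsilon/2$. So the root has mean at least $\epsilon/2$, whatever the depth. With the leaves pinned to $-1$, its mean is at most $-\epsilon/2$.
\end{example}

Finally, deleting the factor $|A|-1$ from \eqref{eq:simon} must cost something in the constant.

\begin{example}[The threshold]\label{ex:threshold}
For every $\beta>2e/3\approx1.81$, there are distributions $P^H$ on $\{0,1\}^m$ with $\|H\|=\beta$ for which $\Var(\sum_vX_v)/m$ is arbitrarily large. The construction is in Appendix~\ref{app:threshold}. For such $\beta$ there is no positive lower bound on $\kappa$, and no constant $K$ as in Theorem~\ref{thm:main} and Corollary~\ref{cor:mixing}(a).
\end{example}

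\section{New concentration inequalities}\label{sec:concentration}

In this section we first show how $\kappa$ changes under an interaction. An exponential tilt by a networked sum is itself an interaction, so this result then yields concentration.

\subsection{Removing an interaction by pinning}

A random set $U\subseteq V$ is \emph{$p$-sparse} if it is independent of $X$ and $\Pr(v\in U)\le p$ for every $v$. For $p>0$, the weights $w_S=\Pr(U=S)/p$ on nonempty sets $S$ then form a fractional matching. We write $\E_U$ for the average over $U$.

\begin{lemma}\label{lem:dualvar}
If $\pi$ is a pinning of $\rho$ and $U$ is $p$-sparse, then every function $f$ satisfies
\[
\E_U\Var_\pi\big(\E_\pi[f\mid X_U]\big)\le\frac{p}{\kappa(\rho)}\Var_\pi(f).
\]
\end{lemma}
\begin{proof}
Let $\xi_S=\E_\pi[f\mid X_S]$ and $T=\sum_Sw_S\Var_\pi(\xi_S)$. By Cauchy--Schwarz and \eqref{eq:kappa},
\[
T=\Cov_\pi\Big(f,\sum_Sw_S\xi_S\Big)\le\sqrt{\Var_\pi(f)\,T/\kappa(\rho)} .
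\]
The left side of the claim equals $pT$.
\end{proof}

Constants do not affect $\pi^H$, so we may assume $0\le h_A\le c_A$, where $c_A=\osc(h_A)$. Let $X\sim\pi^H$, and let $\tau=(\tau_A)$ be independent exponential variables of mean one, independent of $X$. Define
\begin{equation}\label{eq:marks}
\mathcal A=\{A:\tau_A<h_A(X)\},\qquad I=\big(\mathcal A,X_{\bigcup\mathcal A}\big),\qquad W=\bigcup\{A:\tau_A<c_A\}.
\end{equation}
We call the groups in $\mathcal A$ \emph{marked}.

\begin{lemma}\label{lem:marks}
Given $I$, the distribution of $X$ is the pinning of $\pi$ to the observed values on $\bigcup\mathcal A$. The set $W$ is $\|H\|$-sparse, and $I$ is a function of $(\tau,X_W)$.
\end{lemma}
\begin{proof}
The joint probability of $x$ and $\mathcal A$ is proportional to
\[
\pi(x)e^{H(x)}\prod_{A\in\mathcal A}\big(1-e^{-h_A(x)}\big)\prod_{A\notin\mathcal A}e^{-h_A(x)}
=\pi(x)\prod_{A\in\mathcal A}\big(e^{h_A(x)}-1\big).
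\]
The last product depends only on $I$, which proves the first claim. Next, $W$ depends only on $\tau$, and $\Pr(v\in W)\le\sum_{A\ni v}c_A$. Finally, a group can be marked only if $\tau_A<c_A$, and every such group lies in $W$.
\end{proof}

\begin{theorem}\label{thm:kappa}
For every distribution $\rho$ and every interaction $H$,
\[
\kappa(\rho^H)\ge\kappa(\rho)-\|H\| .
\]
In particular, $\kappa(P^H)\ge1-\|H\|$ for every product distribution $P$.
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(\rho)$, $\kappa'=\kappa(\rho^H)$ and $\beta=\|H\|$. Let $\pi$ be a pinning of $\rho$, let $X\sim\pi^H$, and let $f=\sum_iw_i\xi_i$ be as in \eqref{eq:kappa}. By Lemma~\ref{lem:marks} and the independence of $\tau$ and $X$, followed by Lemma~\ref{lem:dualvar} for $\rho^H$,
\[
\Var\big(\E[f\mid I]\big)\le\E_W\Var\big(\E[f\mid X_W]\big)\le\frac{\beta}{\kappa'}\Var(f).
\]
Given $I$ we have a pinning of $\rho$, so
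\[
\kappa\,\E\Var(f\mid I)\le\sum_iw_i\E\Var(\xi_i\mid I)\le\sum_iw_i\Var(\xi_i).
\]
The law of total variance gives $\kappa(1-\beta/\kappa')\Var(f)\le\sum_iw_i\Var(\xi_i)$. By the definition of $\kappa'$, it follows that $\kappa-\kappa'\le\beta\kappa/\kappa'$. Since $\kappa'\ge1/m$, we get first $\kappa-\kappa'\le\beta m$, then $\kappa/\kappa'\le1+\beta m^2$, and finally
\[
\kappa-\kappa'\le\beta+\beta^2m^2 .
\]
Now add $H$ in $N$ equal steps. The total decrease of $\kappa$ is at most $\beta+\beta^2m^2/N$. Let $N\to\infty$.
\end{proof}

\subsection{A Bernstein inequality}

\begin{lemma}\label{lem:mgf}
Let $0<\kappa\le\kappa(\rho)$, and let $w$ be a fractional matching of $G$. Let $\xi_i$ be $G$-networked variables, each with values in an interval of length $R$. Put $\Sigma=\sum_iw_i(\xi_i-\E\xi_i)$ and $u=\sum_iw_i\Var(\xi_i)$. Then for $0\le\lambda<\kappa/R$,
\[
\log\E e^{\lambda\Sigma}\le\frac{u\lambda^2}{2(\kappa-\lambda R)} .
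\]
\end{lemma}
\begin{proof}
The interaction $\lambda\Sigma$ has strength at most $\lambda R$. By Theorem~\ref{thm:kappa}, inequality \eqref{eq:kappa} holds under $\rho^{\lambda\Sigma}$ with constant $\kappa-\lambda R$. We indicate this distribution by a subscript $\lambda$.

Put $\zeta_i=\xi_i-\E\xi_i$, so that $|\zeta_i|\le R$, and let $u(\lambda)=\sum_iw_i\E_\lambda\zeta_i^2$. Cauchy--Schwarz and two applications of \eqref{eq:kappa} give
\[
u'(\lambda)=\Cov_\lambda\Big(\sum_iw_i\zeta_i^2,\Sigma\Big)
\le\frac{\big(\sum_iw_i\E_\lambda\zeta_i^4\big)^{1/2}u(\lambda)^{1/2}}{\kappa-\lambda R}
\le\frac{R\,u(\lambda)}{\kappa-\lambda R}.
\]
Hence $u(\lambda)\le u\kappa/(\kappa-\lambda R)$. The function $\psi(\lambda)=\log\E e^{\lambda\Sigma}$ has $\psi(0)=\psi'(0)=0$ and
\[
\psi''(\lambda)=\Var_\lambda(\Sigma)\le\frac{u(\lambda)}{\kappa-\lambda R}\le\frac{u\kappa}{(\kappa-\lambda R)^2}.
\]
One integration gives $\psi'(\lambda)\le u\lambda/(\kappa-\lambda R)$, and a second gives the claim.
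\end{proof}

\begin{theorem}\label{thm:bernstein}
Let $\rho$ be any distribution of features, and let $w\ne0$ be a fractional matching of $G$. Let $\xi_i$ be $G$-networked variables, each with values in an interval of length $R$, and suppose $\sum_iw_i\Var(\xi_i)\le|w|\sigma^2$ with $\sigma>0$. Then for all $\epsilon>0$,
\[
\Pr\Big(\frac1{|w|}\sum_iw_i(\xi_i-\E\xi_i)\ge\epsilon\Big)\le\exp\Big(-\frac{\kappa(\rho)\,|w|\,\epsilon^2}{2(\sigma^2+R\epsilon)}\Big).
\]
\end{theorem}
\begin{proof}
Use Markov's inequality and Lemma~\ref{lem:mgf} with $\lambda=\kappa(\rho)\epsilon/(\sigma^2+R\epsilon)$.
\end{proof}

\noindent\textbf{Remark:} The factor $\kappa(\rho)$ does not depend on $w$. So the linear program that maximizes $|w|$, called the FMN scheme by \citet{wgr17}, can be used without any knowledge of the dependence.

\section{New entropy inequalities}\label{sec:entropy}

The proof above handles only tilts of strength below $\kappa$. Inequality \eqref{eq:finner} and entropy factorization concern tilts of any size, including conditioning on very rare events. Before stating the main result (Theorem~\ref{thm:main}), we introduce a quantity that covers these.

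A \emph{density} with respect to $\pi$ is a function $q\ge0$ with $\E_\pi q=1$. We write $D(q)=\E_\pi[q\log q]$ and $q_S=\E_\pi[q\mid X_S]$. Thus $D(q)$ is the relative entropy of $q\pi$ with respect to $\pi$, and $D(q_S)$ is that of their marginals on $S$. The latter is nondecreasing in $S$.

\begin{definition}[Entropy profile]
We let $\theta_\rho(p)$ be the least $\theta\ge0$ such that
\begin{equation}\label{eq:theta}
\E_UD(q_U)\le\theta D(q)
\end{equation}
for all pinnings $\pi$ of $\rho$, all densities $q$ with respect to $\pi$, and all $p$-sparse sets $U$.
\end{definition}

The profile is nondecreasing, and $\theta_\rho(p)\le\min\{1,mp\}$ because $\Pr(U\ne\emptyset)\le mp$. Applying \eqref{eq:theta} to $q/q_S$ under each pinning of a fixed set $S$, and averaging, gives
\begin{equation}\label{eq:chain}
\E_UD(q_{S\cup U})-D(q_S)\le\theta_\rho(p)\big(D(q)-D(q_S)\big).
\end{equation}

We also need a dual form, whose standard proof is recalled in Appendix~\ref{app:entropy}. Fix $\pi$ and $\theta>0$, and let $U=S_i$ with probability $\alpha_i$. Then \eqref{eq:theta} holds for all $q$ if and only if
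\begin{equation}\label{eq:dual}
\E_\pi\prod_if_i^{\alpha_i/\theta}\le\prod_i(\E_\pi f_i)^{\alpha_i/\theta}\qquad\text{for all positive functions $f_i$ of $x_{S_i}$.}
\end{equation}
In particular, \eqref{eq:finner} says that $\theta_P(p)\le p$ for product distributions. This is Shearer's inequality.

The proof of the main result alternates two steps. A weak interaction raises the profile by a small additive constant. A self-improvement argument then shows that the profile still tends to zero with $p$, so that the next weak interaction can be added.

\subsection{Adding an interaction}

The Bernstein inequality controls the marginals of an arbitrary density in Hellinger distance.

\begin{lemma}\label{lem:hellinger}
Let $q$ be a positive density with respect to a pinning $\pi$ of $\rho$, let $U$ be $p$-sparse, and let $0<s<1$. Then
\[
\E_U\E_\pi\big[q_U^s\big]\ge1-\frac{6p}{\kappa(\rho)}D(q).
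\]
\end{lemma}
\begin{proof}
Put $\xi_S=(q_S-1)/(q_S+1)$ and $\Delta_S=\E_\pi[(q_S-1)^2/(q_S+1)]$. Then
\[
|\xi_S|\le1,\qquad\Var_\pi(\xi_S)\le\Delta_S,\qquad\E_\pi[q\xi_S]-\E_\pi\xi_S=\Delta_S .
\]
With $w_S=\Pr(U=S)/p$, let $\Sigma=\sum_Sw_S(\xi_S-\E_\pi\xi_S)$ and $T=\sum_Sw_S\Delta_S$. Write $\kappa=\kappa(\rho)$, which is at most $\kappa(\pi)$. We use the entropy inequality $\E_\pi[qg]\le D(q)+\log\E_\pi e^g$ with $g=\kappa\Sigma/3$, and Lemma~\ref{lem:mgf} with $R=2$. This gives $\kappa T/3\le D(q)+\kappa T/6$, so $T\le6D(q)/\kappa$.

The function $s\mapsto1-\E_\pi q_S^s$ is concave and nonnegative on $[0,1]$. It is therefore at most twice its value at $1/2$, and
\[
1-\E_\pi q_S^s\le\E_\pi(\sqrt{q_S}-1)^2\le\Delta_S .
\]
Since $\E_U\Delta_U=pT$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:perturb}
If $\|H\|<\kappa_0\le\kappa(\rho)$, then for every $p$,
\[
\theta_{\rho^H}(p)\le\theta_\rho(p)+6\log\frac{\kappa_0}{\kappa_0-\|H\|}.
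\]
\end{lemma}
\begin{proof}
Write $\beta=\|H\|$, $b=\sum_Ac_A$ and $\kappa'=\kappa(\rho^H)$. We prove the one-step estimate
\begin{equation}\label{eq:onestep}
\theta_{\rho^H}(p)\le\theta_\rho(p)+6\beta e^{2b}/\kappa' .
\end{equation}
This suffices. Indeed, if $H$ is added in $N$ equal steps, then \eqref{eq:onestep} and Theorem~\ref{thm:kappa} bound the total increase by
\[
e^{2b/N}\sum_{j=1}^N\frac{6\beta/N}{\kappa_0-j\beta/N},
\]
which tends to $6\log(\kappa_0/(\kappa_0-\beta))$.

Fix $\theta>\theta_\rho(p)$ and put $\theta'=\theta+6\beta e^{2b}/\kappa'$. We show that $\theta_{\rho^H}(p)\le\theta'$, and may assume $\theta'<1$. Let $\pi$ be a pinning of $\rho$, let $X\sim\pi^H$, and define $\mathcal A$, $I$ and $W$ by \eqref{eq:marks}. Consider a $p$-sparse set that equals $S_i$ with probability $\alpha_i$, and positive functions $f_i$ of $x_{S_i}$ with $\E f_i=1$. Put
\[
Z=\E\prod_if_i^{\alpha_i/\theta'},\qquad q=\frac1Z\prod_if_i^{\alpha_i/\theta'},\qquad D=\E[q\log q].
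\]
By \eqref{eq:dual}, it is enough to prove $Z\le1$.

Given $I$, the distribution of $X$ is a pinning of $\rho$, for which \eqref{eq:dual} holds with constant $\theta$. Together with the arithmetic--geometric mean inequality, this gives
\[
Z^{\theta'}\,\E\big[q^{\theta'/\theta}\mid I\big]^{\theta}\le\prod_i\E[f_i\mid I]^{\alpha_i}\le\sum_i\alpha_i\E[f_i\mid I].
\]
The right side has expectation $1$. Let $q_I=\E[q\mid I]$ and $D_I=\E[(q/q_I)\log(q/q_I)\mid I]\ge0$. Jensen's inequality under the conditional density $q/q_I$ gives
\[
\E\big[(q/q_I)^{\theta'/\theta}\mid I\big]^\theta\ge e^{(\theta'-\theta)D_I}\ge1+(\theta'-\theta)D_I .
\]
Combining the last two displays, we obtain
\begin{equation}\label{eq:balance}
Z^{\theta'}\Big(\E\big[q_I^{\theta'}\big]+(\theta'-\theta)\E\big[q_I^{\theta'}D_I\big]\Big)\le1 .
\end{equation}

We bound the two expectations from below. The variable $I$ is a function of $(\tau,X_W)$, and $t\mapsto t^{\theta'}$ is concave. Hence Lemma~\ref{lem:hellinger}, applied to $\rho^H$, gives
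\begin{equation}\label{eq:first}
\E\big[q_I^{\theta'}\big]\ge\E_W\E\big[q_W^{\theta'}\big]\ge1-6\beta D/\kappa' .
\end{equation}

For the second expectation we keep only the event $\mathcal A=\emptyset$, on which $X$ has distribution $\pi$. Let $p_0$ be its probability. Then $p_0\pi=e^{-H}\pi^H$ with $0\le H\le b$, so
\[
e^{-b}\pi^H\le p_0\pi\le\pi^H,\qquad p_0\ge e^{-b},\qquad\E_\pi q\le e^b .
\]
Recall that
\[
\Ent_\pi(q):=\E_\pi\Big[q\log\frac q{\E_\pi q}\Big]=\min_{t>0}\E_\pi\Big[q\log\frac qt-q+t\Big],
\]
where the integrand on the right is nonnegative. It follows that $p_0\Ent_\pi(q)\ge e^{-b}D$. Since $0<\theta'<1$,
\begin{equation}\label{eq:second}
\E\big[q_I^{\theta'}D_I\big]\ge p_0(\E_\pi q)^{\theta'-1}\Ent_\pi(q)\ge e^{-2b}D .
\end{equation}
By \eqref{eq:first}, \eqref{eq:second} and the choice of $\theta'$, the bracket in \eqref{eq:balance} is at least $1$. Hence $Z\le1$. Letting $\theta$ decrease to $\theta_\rho(p)$ proves \eqref{eq:onestep}.
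\end{proof}

\subsection{Self-improvement}

\begin{lemma}\label{lem:improve}
Let $L\ge2$ be an integer and let $0<a\le1$. If $\theta_\rho(1/L)\le\eta$ and $\eta L^a<1$, then
\[
\theta_\rho(p)\le\frac{2L^{2a}}{1-\eta L^a}\,p^a\qquad\text{for all }p>0 .
\]
In particular, if $\theta_\rho(2^{-k})\le1/4$ for an integer $k\ge1$, then $\theta_\rho(p)\le16p^{1/k}$ for all $p>0$.
\end{lemma}
\begin{proof}
Let $U_1,\ldots,U_L$ be independent copies of a $p$-sparse set. Let $B$ be their union, and let $T$ be the set of objects that lie in at least two of them. Then $B$ is $Lp$-sparse and $T$ is $L^2p^2$-sparse.

Fix these sets. The sets $U_j\setminus T$ are disjoint, so a uniformly chosen one is $(1/L)$-sparse. Let $q$ be a density with respect to a pinning of $\rho$. Apply \eqref{eq:chain} to the density $q_B$, with $S=T$:
\[
\frac1L\sum_{j=1}^LD(q_{U_j})\le\frac1L\sum_{j=1}^LD(q_{T\cup U_j})\le D(q_T)+\eta D(q_B).
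\]
Averaging over the sets gives
\begin{equation}\label{eq:recursion}
\theta_\rho(p)\le\theta_\rho(L^2p^2)+\eta\,\theta_\rho(Lp).
\end{equation}

Let $C=\sup_{p>0}\theta_\rho(p)/p^a$. This is finite because $\theta_\rho(p)\le\min\{1,mp\}$. Define $p_*$ by $(L^2p_*)^a=(1-\eta L^a)/2$. For $p\le p_*$, inequality \eqref{eq:recursion} gives
\[
\frac{\theta_\rho(p)}{p^a}\le C\big((L^2p)^a+\eta L^a\big)\le C\,\frac{1+\eta L^a}2 .
\]
For $p>p_*$ the ratio is at most $p_*^{-a}$. Since $(1+\eta L^a)/2<1$, we conclude that $C\le p_*^{-a}$, which is the first claim. For the second, take $L=2^k$, $a=1/k$ and $\eta=1/4$.
\end{proof}

\subsection{Entropy factorization}

\begin{theorem}\label{thm:main}
Let $\rho=P^H$, where $P$ is a product distribution on finite feature spaces and $\|H\|\le\beta<1$. There are constants $a>0$ and $K<\infty$, depending only on $\beta$, such that for every density $q$ with respect to $\rho$ and every $p$-sparse set $U$ with $p\le1$,
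\begin{equation}\label{eq:main}
\E_UD(q_U)\le\min\Big\{16\,p^a,\ 1-\frac{1-p}K\Big\}\,D(q).
\end{equation}
One may take $a=(1-\beta)^{94}/3$ and $K=(4/3)^{2^{1/a}}$. If $\beta\le1/15$, one may take $K=2$.
\end{theorem}
\begin{proof}
The bound weakens as $\beta$ grows, and for $\|H\|=0$ it follows from $\theta_P(p)\le p$. So assume $\|H\|=\beta>0$.

\emph{The first bound.} Let $N=\lceil48\log\frac1{1-\beta}\rceil$. For $0\le j\le N$, put $\kappa_j=(1-\beta)^{j/N}$ and $\rho_j=P^{t_jH}$, where $t_j=(1-\kappa_j)/\beta$. Then $\rho_0=P$, $\rho_N=\rho$, and $\kappa(\rho_j)\ge\kappa_j$ by Theorem~\ref{thm:kappa}. The interaction leading from $\rho_j$ to $\rho_{j+1}$ has strength $\kappa_j-\kappa_{j+1}$. By Lemma~\ref{lem:perturb}, it raises the profile by at most $6\log(\kappa_j/\kappa_{j+1})\le1/8$.

Let $k_j=3\cdot7^j$. We show by induction that $\theta_{\rho_j}(2^{-k_j})\le1/8$. For $j=0$ this is Shearer's inequality. If it holds for some $j<N$, then $\theta_{\rho_{j+1}}(2^{-k_j})\le1/4$. Lemma~\ref{lem:improve} gives $\theta_{\rho_{j+1}}(p)\le16p^{1/k_j}$, and the right side equals $1/8$ at $p=2^{-k_{j+1}}$.

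With $k=k_{N-1}$, the last step of the induction gives
\begin{equation}\label{eq:laststep}
\theta_\rho(2^{-k})\le\tfrac14\qquad\text{and}\qquad\theta_\rho(p)\le16p^{1/k}.
\end{equation}
Since $48\log7<94$, we have $k\le3(1-\beta)^{-94}=1/a$. This proves the first bound.

\emph{The second bound.} Define $I$ and $W$ by \eqref{eq:marks} with $\pi=P$. For a random element $Y$, write $D(q\mid Y)=D(q)-D(\E[q\mid Y])$. This is the entropy that remains after $Y$ is observed, and it can only decrease when more is observed. Take $U$ independent of $(X,\tau)$. Given $I$, the features are independent, so Shearer's inequality applies conditionally. Therefore
\begin{equation}\label{eq:reduce}
\E_UD(q\mid X_U)\ge\E_UD(q\mid X_U,I)\ge(1-p)D(q\mid I)\ge(1-p)\E_WD(q\mid X_W).
\end{equation}

The set $W$ includes each group $A$ independently with probability $1-e^{-c_A}$. So it is distributed as a union of $2^k$ independent sets, each of which includes $A$ with probability $1-e^{-c_A/2^k}$. Each of these sets is $2^{-k}$-sparse. Observe them one at a time. By \eqref{eq:chain} and \eqref{eq:laststep}, each observation leaves on average at least $3/4$ of the remaining entropy. Hence
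\[
\E_WD(q\mid X_W)\ge(3/4)^{2^k}D(q)\ge D(q)/K .
\]
Together with \eqref{eq:reduce}, this proves the second bound.

If $\beta\le1/15$, then Lemma~\ref{lem:perturb} gives $\theta_\rho(\beta)\le\frac1{15}+6\log\frac{15}{14}<\frac12$. Since $W$ is $\beta$-sparse, $\E_WD(q\mid X_W)\ge D(q)/2$, and \eqref{eq:reduce} gives $K=2$.
\end{proof}

\noindent\textbf{Remark:} The second bound is block factorization in the sense of \citet{cp21}. If a random block $B$ contains each object with probability at least $\gamma$, it reads
\[
\gamma D(q)\le K\,\E_BD(q\mid X_{V\setminus B}).
\]
For small $\beta$, the exponent in the first bound can be taken close to $1$. Indeed, Lemmas~\ref{lem:perturb} and~\ref{lem:improve} with $L=2$ give $\theta_\rho(p)\le C_{a,\beta}\,p^a$ whenever $0<a<1-\log_2\big(1+12\log\frac1{1-\beta}\big)$.

\medskip
The first bound extends \eqref{eq:finner} to dependent objects, with no restriction on the range of the variables.

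\begin{corollary}\label{cor:finner}
Let $\rho$ and $a$ be as in Theorem~\ref{thm:main}. Let $w$ be a fractional matching of $G$ with $|w|\ge1$, and put $c=|w|^{a-1}/16$. Then all $G$-networked variables satisfy
\[
\E\exp\Big(c\sum_iw_i\xi_i\Big)\le\prod_i\big(\E e^{\xi_i}\big)^{cw_i}.
\]
\end{corollary}
\begin{proof}
The set that equals $e_i$ with probability $w_i/|w|$ is $(1/|w|)$-sparse. Apply \eqref{eq:dual} with $\theta=16|w|^{-a}$.
\end{proof}

The second bound gives concentration for general functions, and an efficient way to sample the features. One step of the \emph{Glauber dynamics} chooses an object uniformly and redraws its feature from $\rho$, given all other features. The proof of the next corollary is in Appendix~\ref{app:entropy}.

\begin{corollary}\label{cor:mixing}
Let $\rho$ and $K$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If changing $x_v$ alone changes $g(x)$ by at most $d_v$, then for all $t>0$,
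\[
\Pr(g-\E g\ge t)\le\exp\Big(-\frac{2t^2}{K\sum_vd_v^2}\Big).
\]
\item[(b)] Let $0<\epsilon<1$. From any starting point in the support of $\rho$, the Glauber dynamics is within total variation distance $\epsilon$ of $\rho$ after $\lceil m\log(2m/\epsilon)\rceil+\lceil Km\log(4m/\epsilon^2)\rceil$ steps.
\end{enumerate}
\end{corollary}

\section{Application of the new inequalities: Learning with dependent objects}\label{sec:learning}

We now return to the regression problem of \citet{wgr17}. Example $i$ is a pair $z_i=(x_i,y_i)$, where the input $x_i$ is a function of $X_{e_i}$. The labels lie in a finite set of reals. They are independent given $X$, and the conditional distribution of $y_i$ depends only on $X_{e_i}$.

Let $w$ be a maximum fractional matching. Define the weighted empirical risk and the expected risk by
\[
\mathcal E_Z(f)=\frac1{\nu^*_G}\sum_iw_i\big(f(x_i)-y_i\big)^2,\qquad\mathcal E(f)=\E\,\mathcal E_Z(f).
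\]
If all examples have the same distribution, $\mathcal E$ is the usual risk. In general it is the risk under their weighted mixture. Let $\mathcal F$ be a class of real functions of the input, and let $f_Z$ and $f_*$ minimize $\mathcal E_Z$ and $\mathcal E$ over $\mathcal F$. We write $\mathcal N(\mathcal F,t)$ for the least number of supremum-norm balls of radius $t$, centered in $\mathcal F$, that cover $\mathcal F$.

\begin{theorem}\label{thm:erm}
Let $\mathcal F$ be compact and convex, with $|f(x)-y|\le M$ for all $f\in\mathcal F$, all inputs $x$ and all labels $y$. For any distribution $\rho$ of the features and all $\epsilon>0$,
\[
\Pr\big(\mathcal E(f_Z)-\mathcal E(f_*)\ge\epsilon\big)\le\mathcal N\Big(\mathcal F,\frac\epsilon{12M}\Big)\exp\Big(-\frac{\kappa(\rho)\,\nu^*_G\,\epsilon}{21M^2}\Big).
\]
If $\rho=P^H$ with $P$ a product distribution and $\|H\|\le\beta<1$, then $\kappa(\rho)$ may be replaced by $1-\beta$.
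\end{theorem}

The proof is in Appendix~\ref{app:erm}. The algorithm is the one used for independent objects, and dependence enters the guarantee only through the factor $\kappa(\rho)$.

\section{Concluding remarks}\label{sec:conclusion}

We measured the dependence between objects by the coefficient $\kappa$, and we bounded it through the strength of the interaction. Both quantities add up contributions at each object, as a fractional matching does, and neither counts the members of a group. Strength below $1$ is enough for a Bernstein inequality, for entropy factorization and for fast mixing, even when correlations do not decay.

Three questions remain open. The first is whether $\theta_\rho(p)\le C_\beta\,p$ under the assumptions of Theorem~\ref{thm:main}. This would give Corollary~\ref{cor:finner} with $c$ independent of $|w|$. The second is the exact threshold for the strength, which lies between $1$ and $2e/3$. The third is the growth of $K$ as $\beta$ approaches $1$, where our bound is doubly exponential in a power of $1/(1-\beta)$.

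\appendix

\section{Proof Omitted from Section~\ref{sec:examples}}\label{app:threshold}

We construct the distributions of Example~\ref{ex:threshold}. Fix $\beta>2e/3$ and a large integer $r$. For every $r$-subset $A$ of $V$, let
\[
h_A(x)=\frac{\beta}{\binom{m-1}{r-1}}\,\mathbf 1\Big\{\sum_{v\in A}x_v\notin\{1,2\}\Big\}.
\]
Then $\|H\|=\beta$. Put $\Lambda_m(t)=\frac1m\log\sum_x\exp(H(x)+t\sum_vx_v)$. Its second derivative is $\Var(\sum_vX_v)/m$ under $P_t^H$, where $P_t$ has independent bits with odds $e^t$.

Let $b_r(s)$ be the probability that a binomial variable with parameters $r$ and $s$ equals $1$ or $2$. If a fraction $s$ of the bits of $x$ are ones, then $H(x)/m=\frac\beta r(1-b_r(s))+o(1)$, uniformly in $s$ as $m\to\infty$. Stirling's formula gives $\Lambda_m(t)\to\Lambda(t)=\max_{s\in[0,1]}(\varphi(s)+ts)$, where
\[
\varphi(s)=\frac\beta r\big(1-b_r(s)\big)-s\log s-(1-s)\log(1-s).
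\]
As $r\to\infty$, the function $b_r(y/r)$ converges to $e^{-y}(y+y^2/2)$ together with its derivatives, locally uniformly in $y$. The second derivative of the limit at $y=1$ is $-3/(2e)$. Hence $\varphi''(1/r)/r\to3\beta/(2e)-1>0$, and we can fix $r$ so that $\varphi$ is not concave.

The least concave majorant of $\varphi$ then has an affine piece that touches $\varphi$ at both ends. If its slope is $-t$, then $\varphi(s)+ts$ has two maximizers, so $\Lambda$ is not differentiable at $t$. If the $\Lambda_m''$ were bounded uniformly in $m$ and $t$, the limit $\Lambda$ would be differentiable. Therefore they are unbounded.

\section{Proofs Omitted from Section~\ref{sec:entropy}}\label{app:entropy}

\noindent\textbf{Equivalence of \eqref{eq:theta} and \eqref{eq:dual}.}
This is the argument of \citet{cce09}. Put $\gamma_i=\alpha_i/\theta$. Assume \eqref{eq:theta}, normalize $\E_\pi f_i=1$, and let $q=Z^{-1}\prod_if_i^{\gamma_i}$ be a density. The entropy inequality gives $\E_\pi[q\log f_i]\le D(q_{S_i})$, so
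\[
\log Z=\sum_i\gamma_i\E_\pi[q\log f_i]-D(q)\le\sum_i\gamma_iD(q_{S_i})-D(q)\le0 .
\]
Conversely, \eqref{eq:dual} extends by continuity to nonnegative functions. With $f_i=q_{S_i}$, the entropy inequality gives
\[
\sum_i\gamma_iD(q_{S_i})=\E_\pi\Big[q\log\prod_iq_{S_i}^{\gamma_i}\Big]\le D(q)+\log\E_\pi\prod_iq_{S_i}^{\gamma_i}\le D(q).
\]

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:mixing}.}
Take $U=V\setminus\{v\}$ with $v$ uniform, so that $p=1-1/m$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:tensor}
D(q)\le K\sum_vD(q\mid X_{V\setminus\{v\}}).
\end{equation}

(a) A variable $Y$ with values in an interval of length $d$ satisfies $\Ent(e^{\lambda Y})\le\frac18\lambda^2d^2\,\E e^{\lambda Y}$ \citep[Section~6.1]{blm13}. Let $\psi(\lambda)=\log\E e^{\lambda(g-\E g)}$. Apply \eqref{eq:tensor} to $q=e^{\lambda g}/\E e^{\lambda g}$, and use this bound conditionally in each term. We get
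\[
\lambda\psi'(\lambda)-\psi(\lambda)\le\tfrac18K\lambda^2\sum_vd_v^2 .
\]
Integrating $(\psi/\lambda)'$ gives $\psi(\lambda)\le\frac18K\lambda^2\sum_vd_v^2$. Markov's inequality completes the proof.

(b) One step replaces a density $q$ by $\frac1m\sum_vq_{V\setminus\{v\}}$. By convexity and \eqref{eq:tensor}, this multiplies $D(q)$ by at most $1-1/(Km)$.

To bound the initial entropy we use the last-update argument of \citet{alovv21}. With probability at least $1-\epsilon/2$, every object is chosen in the first $\lceil m\log(2m/\epsilon)\rceil$ steps. Fix a sequence of choices with this property. Whatever the past, the last update of $v$ produces a given value $y_v$ with probability at most $e^\beta P(X_v=y_v)$. So the distribution after these steps is at most $e^{\beta m}P$ pointwise. Also $P\le e^{\beta m}\rho$, because $\sum_A\osc(h_A)\le\beta m$. Its relative entropy with respect to $\rho$ is therefore at most $2m$.

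After $\lceil Km\log(4m/\epsilon^2)\rceil$ further steps, the relative entropy is at most $\epsilon^2/2$. By Pinsker's inequality, the total variation distance is at most $\epsilon/2$. Averaging over the initial choices proves the claim. \hfill$\blacksquare$

\section{Proof Omitted from Section~\ref{sec:learning}}\label{app:erm}

We prove Theorem~\ref{thm:erm}. The covering argument follows \citet{cz07}.

First we turn the label noise into features. Add to each $e_i$ a new private object. Its feature is an independent random table that lists a label for every value of $X_{e_i}$, drawn from the corresponding conditional distribution. Now $z_i$ is a function of the features in the enlarged hyperedge, and $w$ is still a fractional matching.

The coefficient $\kappa$ does not decrease. Under any pinning, the tables are independent of each other and of $X$. Hence $\Sigma=\sum_iw_i\xi_i$ satisfies, for any networked variables and any fractional matching on the enlarged set of objects,
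\begin{align*}
\Var(\Sigma)&=\E\Var(\Sigma\mid X)+\Var(\E[\Sigma\mid X])\\
&\le\sum_iw_i\E\Var(\xi_i\mid X)+\frac1{\kappa(\rho)}\sum_iw_i\Var(\E[\xi_i\mid X])
\le\frac1{\kappa(\rho)}\sum_iw_i\Var(\xi_i).
\end{align*}

For $f\in\mathcal F$, let $g_f(x,y)=(f(x)-y)^2-(f_*(x)-y)^2$. Write $\bar\E$ for expectation under the weighted mixture of the examples, and put $\mu_f=\bar\E g_f=\mathcal E(f)-\mathcal E(f_*)$. Since $f_*$ minimizes the risk over a convex set, $\bar\E[(f-f_*)(f_*-y)]\ge0$. Hence $\bar\E(f-f_*)^2\le\mu_f$. Moreover $|g_f-g_{f'}|\le2M|f-f'|$ pointwise. Taking $f'=f_*$, we obtain
\[
\bar\E g_f^2\le4M^2\mu_f,\qquad\text{and also}\qquad|g_f|\le M^2 .
\]

Take a minimal cover of $\mathcal F$ of radius $\epsilon/(12M)$. Suppose that $\mu_{f_Z}\ge\epsilon$, and let $f$ be a center within this distance of $f_Z$. Then $|g_f-g_{f_Z}|\le\epsilon/6$, so $\mu_f\ge5\epsilon/6$. The weighted empirical mean of $g_{f_Z}$ is at most zero, so that of $g_f$ is at most $\epsilon/6\le\mu_f/5$.

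For a fixed center $f$ with $\mu_f\ge5\epsilon/6$, apply Theorem~\ref{thm:bernstein} to $\xi_i=-g_f(z_i)$, with $R=2M^2$, $\sigma^2=4M^2\mu_f$ and deviation $4\mu_f/5$. The probability that the empirical mean of $g_f$ is at most $\mu_f/5$ is bounded by
\[
\exp\Big(-\frac{2\kappa(\rho)\nu^*_G\,\mu_f}{35M^2}\Big)\le\exp\Big(-\frac{\kappa(\rho)\nu^*_G\,\epsilon}{21M^2}\Big).
\]
A union bound over the centers proves the first statement, and Theorem~\ref{thm:kappa} gives the second. \hfill$\blacksquare$

\end{document}
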